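\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,times}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Experimental Design for Diffusions on a Torus with Strong Generic Controls:\\ Partial Observation Costs at Most One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much Fisher information about a drift parameter can be obtained from a controlled diffusion that is seen only through a sensor with Gaussian noise. The diffusion lives on an $n$-dimensional torus and has constant nondegenerate noise. The controls act through known vector fields, with no prescribed limit on their amplitude. For $n\ge2$ and a generic choice of two or more control fields, we show that every nonconstant sensor, however noisy, can recover the information carried by any $n-1$ of the $n$ components of the motion. Periodic open-loop inputs come arbitrarily close to this rate. Hence, with fewer parameters than state variables, the optimal information rates under partial and full observation are equal. Conversely, as the sensor noise grows, no feedback policy recovers the last component, so the worst-case efficiency of partial observation is exactly $1-1/n$. For $n=1$ and a weak sensor, the optimal rate is at most of the order of the cube root of the signal-to-noise ratio, and this order is attained under a controllability condition. The inputs use the hidden state as a memory, and the converse rests on Krylov's estimate for martingales.
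\end{abstract}

\section{Introduction}

An experimenter who can act on a stochastic system would like to do so in the way that reveals the most about its parameters. This is hardest when the state is hidden, since the experimenter then knows neither where the system is nor exactly how it responds. In this paper we study how much information must be lost for that reason when the controls are strong.

Formally, we consider a diffusion in $n$ dimensions and its observations,
\begin{equation}\label{eq:model}
dx_t=\Big\{f(x_t,\theta)+\sum_{i=1}^m u_i(t)g_i(x_t)\Big\}dt+dW_t,
\qquad y_k=h(x_k)+s\,\epsilon_k,\quad k=1,2,\ldots
\end{equation}
Here $\theta\in\R^d$ is unknown, $u$ is the control, and the $\epsilon_k$ are independent standard normal vectors. The aim is to choose $u$ so that the Fisher information in the observations grows as quickly as possible.

\citet{HLR} proposed maximizing the information that the whole path of $x_t$ would contain, called the Full Observation Fisher Information (FOFI), and applying the resulting policy to a filtered estimate of the state. They justify this when the observations determine the state accurately. \citet{TH} work with the information in the observations themselves. For finite partially observed Markov decision processes that satisfy a strong mixing condition, they prove that a dynamic program based on a window of recent data is nearly optimal, and they apply it to discretized diffusions. Neither paper determines the gap between the two optimal values. One would expect the gap to be large for a poor sensor, and would expect a good design to need feedback and a preliminary value of $\theta$. \citet{Pronzato} reviews these issues for input design in general.

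This paper contains three results.
\begin{enumerate}
\item[(i)] Let $n\ge2$ and let the control fields be generic. Then every nonconstant sensor can recover the information in any $n-1$ components of the motion, at any chosen places in the state space (Theorem~\ref{thm:ach}). No feedback is needed. If the drift identifies $\theta$, one input serves for a whole compact set of parameter values. When $d<n$, the best FOFI rate is therefore also the best rate under partial observation.
\item[(ii)] Whatever the control fields and the feedback policy, the remaining component is lost as $s\to\infty$ (Theorem~\ref{thm:conv}). Together with (i), this gives the exact limit of the set of attainable information matrices.
\item[(iii)] When $n=d=1$, the best rate is $O(s^{-2/3})$, and this order is attained under our controllability assumption (Theorem~\ref{thm:one}). With additive controls the rate is $O(s^{-2})$ in every dimension (Proposition~\ref{prop:add}).
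\end{enumerate}

The reason for (i) is that the sensor does not have to follow the state. An input can confine the state to a stack of thin parallel sheets and move it from sheet to sheet, so that the index of the occupied sheet records the total displacement along the sheets. A long experiment is summarized in this way by a few bits, which even a poor sensor can read in comparatively little time. The direction across the sheets serves as memory, and the motion in that direction is discarded. Result (ii) says that no other scheme avoids this sacrifice.

Several ingredients come from elsewhere. Approximation of maps by controlled flows is studied by \citet{AS}, \citet{CLT} and \citet{LLS}, and Lemma~\ref{lem:maps} is a tool of that kind. Estimation with finitely many memory states is treated by \citet{LR} and \citet{BGZ}. Fast control is a standard idealization in quantum metrology, where error correction is used to protect a signal \citep{ZZPJ}. Revealing a hidden state periodically to bound Fisher information is a device also used by \citet{KAD}. We know of no earlier form of Theorems~\ref{thm:ach}--\ref{thm:one}.

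The scope of the results should be kept in mind. The state space is a torus, the process noise is constant and nondegenerate, and $\theta$ enters only through $f$. Each input that we construct is bounded, but its amplitude depends on the sensor and on the tolerance, and we do not estimate it. The upper bounds hold for controls of any amplitude. Section~\ref{sec:frame} states the main theorems, Section~\ref{sec:ex} treats special cases, and the proofs are in the appendices.

\section{Framework and Assumptions}\label{sec:frame}

The state space $M$ is the quotient of $\R^n$ by a lattice, and $W$ is a standard Wiener process. Any constant nonsingular noise covariance reduces to this case by a linear change of coordinates. The functions $f$, $g_i$ and $h$ are smooth and known, $h$ is vector valued and not constant, and $x_0$ is known. The signal-to-noise ratio of the sensor is
\[
\kappa=\max_{x,x'}|h(x)-h(x')|^2/s^2 .
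\]
A \emph{policy} specifies $u$ on each interval $(k,k+1]$ as a bounded Borel function of $t$ and $y_{1:k}$. The bound may depend on the policy. An \emph{input} is a piecewise constant policy that ignores the observations.

Let $a(x)=a(x,\theta)$ be the $n\times d$ matrix $\partial f/\partial\theta$. The score of the path up to an integer time $T$ is
\[
S=S_T=\int_0^T a(x_t)^\top dW_t ,
\]
and the score of the observations is $Z=\E[S\mid y_{1:T}]$. The two information matrices are $FI_T=\E ZZ^\top$ and $FOFI_T=\E SS^\top$. For a square integrable random vector $\psi$ write
\[
Q(\psi)=\E[\psi S^\top+S\psi^\top-\psi\psi^\top].
\]
Centering $\psi$ can only increase $Q(\psi)$ in the order $\succeq$ of symmetric matrices. If $\psi$ is a function of the observations, then
\begin{equation}\label{eq:var}
FI_T-Q(\psi)=\E(\psi-Z)(\psi-Z)^\top\succeq0 .
\end{equation}

Let $\cI_s(\theta)$ be the set of \emph{attainable rates}. It consists of the matrices $J\succeq0$ such that, for each $\eta>0$, some policy has $FI_T/T\succeq J-\eta I$ for all large $T$. We compare it with the sets
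\[
\cJ_k(\theta)=\Big\{J:\ 0\preceq J\preceq\sum_j w_j\,a(z_j)^\top P_j\,a(z_j)\Big\},
\]
where the sum ranges over all finite convex combinations, the $z_j$ are points of $M$, and the $P_j$ are orthogonal projections of rank $k$. These sets are compact and convex. The set $\cJ_k$ belongs to a classical regression design problem, in which each measurement returns $k$ chosen components of $f(z,\theta)$ at a chosen site $z$.

For every control, even one that sees the state, $FOFI_T/T\in\cJ_n$. Thus $\cI_s\subset\cJ_n$, and $\cJ_n$ is the full observation benchmark. FOFI approaches any rate in $\cJ_n$ when the state is held near suitable sites for suitable fractions of the time.

\subsection{Attainable Fisher Information}

Let $\cG$ be the group of diffeomorphisms generated by the flows of $g_1,\ldots,g_m$, and let $\mathfrak g$ be the Lie algebra generated by these fields.

\begin{assumption}\label{as:control}
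(a) Any ordered pair of distinct points can be mapped to any other such pair by a member of $\cG$.
(b) There is a point $o\in M$ at which every polynomial vector field of degree at most three is the third order Taylor polynomial of a member of $\mathfrak g$.
\end{assumption}

The assumption involves neither the drift nor the sensor, and it is generic when $m,n\ge2$. Part (a) holds on a residual set of control fields, in the $C^\ell$ topology for large $\ell$, by \citet[Section 3]{AS}. Part (b) holds on an open dense set. To see this, list the monomial fields of degree at most three as $Y_1,Y_2,\ldots$, and near $o=0$ take $g_1=\partial_1$ and $g_2=\sum_jx_1^{4j}Y_j$. The Taylor polynomial of $(\operatorname{ad}g_1)^{4j}g_2$ is a nonzero multiple of $Y_j$. For general $g_1,g_2$, the determinant formed from these brackets is therefore a nonzero polynomial in finitely many Taylor coefficients, and (b) holds wherever it does not vanish.

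\begin{theorem}\label{thm:ach}
Let $n\ge2$ and let Assumption~\ref{as:control} hold. Let $\Theta\subset\R^d$ be a compact set on which $\theta\mapsto f(\cdot,\theta)$ is one-to-one, and let $J(\theta)\in\cJ_{n-1}(\theta)$ be continuous on $\Theta$. For every $s>0$ and $\eta>0$ there are a periodic input and a time $T_0$ such that
\[
FI_T(\theta)/T\succeq J(\theta)-\eta I
\qquad\text{for all }\theta\in\Theta,\ x_0\in M,\ T\ge T_0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:A}. For a scalar parameter we may take $J(\theta)=\max_x|a(x,\theta)|^2$. A single input then comes within $\eta$ of the best rate available to an experimenter who sees the state continuously, controls it by feedback, and designs for the true $\theta$.

\subsection{An Upper Bound for All Policies}

The converse needs no assumption on the control fields. Throughout, $|\cdot|$ denotes the Frobenius norm of a matrix.

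\begin{theorem}\label{thm:conv}
Let $n\ge2$ and fix $\theta$. For every policy and every $T\ge1$ there is a $J\in\cJ_{n-1}(\theta)$ with
\[
FI_T/T\preceq J+C\big(\kappa^{n/(4n+2)}+T^{-n/(2n+2)}\big)I .
\]
The constant $C$ depends only on $M$, $d$ and $\max_x|a(x)|$.
\end{theorem}

The proof is in Appendix~\ref{app:B}. The two theorems combine as follows.

\begin{corollary}\label{cor:main}
Let $n\ge2$ and let Assumption~\ref{as:control} hold. At every $\theta$:
\begin{enumerate}
\item[(a)] $\bigcap_{s>0}\cI_s=\cJ_{n-1}$.
\item[(b)] If $a(x)$ has rank less than $n$ for all $x$, in particular if $d<n$, then $\cI_s=\cJ_n$ for every $s$.
\item[(c)] For every $s$ we have $(1-1/n)\cJ_n\subset\cI_s$. No larger factor is valid for all drifts and all $s$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:ach} with $\Theta=\{\theta\}$ gives $\cJ_{n-1}\subset\cI_s$. Theorem~\ref{thm:conv} and compactness of $\cJ_{n-1}$ then give (a). For (b), take $P_j$ to project onto a hyperplane containing the columns of $a(z_j)$. For (c), the projections onto the $n$ coordinate hyperplanes have average $(1-1/n)I$. Sharpness follows from (a) and the example in Section~\ref{sec:force}.
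\end{proof}

\subsection{Parameter Estimation}

The information in Theorem~\ref{thm:ach} is delivered in a usable form. The proof shows that, with high probability, the observations from one period can be decoded into a list of sites and measurements. Up to a negligible error, the measurements are components of $f(z_j,\theta)$ plus independent Gaussian noise. They are the data of an ordinary nonlinear regression that has the stated information, and no filter has to be computed.

\section{Examples and Special Cases}\label{sec:ex}

\subsection{An unknown constant force}\label{sec:force}

Let $f(x,\theta)=f_0(x)+\theta$ with $\theta\in\R^n$, so that $a=I$. Then
\[
\cJ_n=\{0\preceq J\preceq I\},\qquad
\cJ_{n-1}=\{0\preceq J\preceq I,\ \tr J\le n-1\}.
\]
The largest multiple of $I$ in $\cJ_{n-1}$ is $(1-1/n)I$. In two dimensions, under Assumption~\ref{as:control}, any sensor can measure one component of the force at the full observation rate. With a very poor sensor, measuring both components takes about twice as long as under full observation.

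\subsection{One state variable}

When $n=1$ we have $\cJ_0=\{0\}$, and the question is how quickly the information disappears as the sensor worsens.

\begin{theorem}\label{thm:one}
Let $n=d=1$ and fix $\theta$.
\begin{enumerate}
\item[(a)] For all control fields and all policies,
\[
\frac{FI_T}{T}\le\Big(\int_M|a(x)|^3dx\Big)^{2/3}\Big\{\frac2T+4(e^\kappa-1)\Big\}^{1/3}.
\]
\item[(b)] Let Assumption~\ref{as:control} hold and let $a\not\equiv0$. There is a $c>0$ such that, for each sensor with $\kappa\le1$, some periodic input has $\liminf_{T}FI_T/T\ge c\,\kappa^{1/3}$. The input may depend on $\theta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:C}. On $\R/2\pi\mathbb Z$, Assumption~\ref{as:control} holds for $g_1=1$ and $g_2=\sin x+\sin2x$, because $\mathfrak g$ contains all trigonometric polynomials of degree two. The exponent has a simple origin. A counter for $N$ trials needs about $\sqrt N$ values, and on a line they must take turns at the measuring site. The count therefore takes time $N^{3/2}$, which is balanced against the time $1/\kappa$ needed to read one bit.

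\subsection{Additive controls}

Theorem~\ref{thm:ach} needs more than the ability to steer a single point. It fails when the control is simply added to the drift, as the injected current is in the neuron example of \citet{TH}.

\begin{proposition}\label{prop:add}
Fix $\theta$. If all the $g_i$ are constant, then $\tr FI_T\le C(e^\kappa-1)T$, where $C$ does not depend on the policy, the sensor or $T$.
\end{proposition}

The proof, in Appendix~\ref{app:add}, shows that such systems are strongly mixing uniformly in the control. Their state cannot hold a memory.

\section{Discussion}

For the model \eqref{eq:model} with a scalar parameter, $n\ge2$ and generic control fields, the gap between full and partial observation comes entirely from limits on the strength of the controls. With a poor sensor, the kind of actuator matters greatly. Additive controls give a rate of order at most $s^{-2}$ at any amplitude, while strong generic controls give a rate that does not depend on $s$. With at least as many parameters as state variables, there can be a further loss that no actuator removes.

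We have not determined how large the amplitude must be to come within a given tolerance, and the inputs constructed here are surely far from economical. The exact set $\cI_s$ at finite $s$ remains open when $a$ has rank $n$, as does the best power of $\kappa$ in Theorem~\ref{thm:conv}.

\appendix

\section{Construction of the Inputs}\label{app:A}

\subsection{Maps that the controls can approximate}

When $n\ge2$, call every Borel map $F:M\to M$ \emph{admissible}. When $n=1$, cut the circle at any point fixed in advance, regard it as an interval, and call $F$ admissible if it is nondecreasing.

\begin{lemma}\label{lem:maps}
Under Assumption~\ref{as:control}, every admissible map is a limit in measure of members of $\cG$.
\end{lemma}

\begin{proof}
Let $\bar\cG$ be the closure of $\cG$ in the homeomorphism group of $M$ with the uniform topology. By the Trotter product and commutator formulas, the smooth fields whose flows lie in $\bar\cG$ form a Lie algebra $\mathfrak h\supset\mathfrak g$. It is invariant under the flows of its members.

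\emph{Step 1: a chart in which all flows are available.}
Choose $V\in\mathfrak g$ with $V(o)=0$ and $DV(o)=-I$. These eigenvalues have no resonances, so by the linearization theorem of \citet{Sternberg} there is a smooth chart at $o$ in which $V(z)=-z$. The flow of $V$ extends this chart to a diffeomorphism from the basin of attraction $U$ of $o$ onto $\R^n$.

Call a homogeneous polynomial field $Y$ of degree $k$ \emph{leading} if some member of $\mathfrak g$ equals $Y+O(|z|^{k+1})$. Brackets of leading fields are leading. All homogeneous fields of degree at most three are leading by Assumption~\ref{as:control}(b), which does not depend on the chart. For a multi-index $\beta$ with $|\beta|\ge4$ and $\beta_i\ge1$,
\[
[z_iz_j\partial_j,\ z^{\beta-e_i}\partial_j]=(\beta_j-1-2\delta_{ij})\,z^\beta\partial_j .
\]
The coefficient is nonzero if we take $i=j$ when $\beta_j\notin\{0,3\}$, and $i\ne j$ otherwise. By induction, every monomial field is leading.

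If $V'=Y+O(|z|^{k+1})$ is in $\mathfrak g$, then $\lambda^{-k}V'(\lambda z)$ is the restriction to $U$ of a member of $\mathfrak h$, and it tends to $Y$ on compact sets as $\lambda\to0$. Hence $\mathfrak h$ approximates every smooth field on compact subsets of $U$. By Gronwall's inequality, any finite composition of flows of compactly supported fields on $U$ is a locally uniform limit of members of $\cG$. The same holds on every translate $\gamma U$ with $\gamma\in\cG$.

\emph{Step 2: a translate of $U$ carries most of any probability measure $\mu$.}
We use a standard argument for proximal actions \citep[see][]{Margulis}. The mass of the largest atom is upper semicontinuous, so it attains a maximum $p$ on the weak closure of the orbit $\cG\mu$. Say that $\nu(\{x\})=p$ for a measure $\nu$ in this closure. If $p<1$, choose $x'\ne x$ in the support of $\nu$, and choose $\gamma\in\cG$ that moves both points into $U$. Then $\gamma_*\nu(U)>p$. Flowing along $V$ and passing to a limit gives a measure in the closure with an atom larger than $p$ at $o$, a contradiction. So $p=1$, the closure contains $\delta_o$, and $\sup_{\gamma\in\cG}\mu(\gamma U)=1$.

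\emph{Step 3: conclusion.}
We may suppose that $F$ takes finitely many values. Let $n\ge2$. Apply Step 2 to a mixture of volume and point masses at these values. This gives a translate $U'\cong\R^n$ that contains all the values and nearly all the volume. By the Lebesgue density and Vitali covering theorems, there are finitely many disjoint closed balls in $U'$ such that, outside a set of small volume, the balls cover $M$ and $F$ is constant on each. Compactly supported flows can shrink the balls about their centers. They can then carry the balls, one at a time and avoiding the others, to distinct points close to the required values. Step 1 completes the proof.

If $n=1$, the translates of $U$ are arcs, and by Step 2 their complements can be arbitrarily short. Along a subsequence these complements converge to a point, which a fixed member of $\cG$ moves to the cut. So some translate contains any given closed interval that avoids the cut. After a small change in $F$, its values also avoid the cut. We argue as before. The intervals never have to pass each other, because $F$ is nondecreasing.
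\end{proof}

\subsection{From instantaneous maps to periodic inputs}

A \emph{kicked experiment} of integer length $L$ has $u=0$, but at fixed times $1/2=t_1<\cdots<t_l<L$ the state $x$ is replaced by $F_i(x)$. The maps $F_i$, called \emph{kicks}, are admissible, and $F_1$ is constant. An observation at the time of a kick is taken just before it. The first kick erases the past, so $Q(\psi)$ does not depend on $x_0$ when $\psi$ is a function of the observations.

\begin{lemma}\label{lem:kick}
Let Assumption~\ref{as:control} hold and let $\Theta$ be compact. Take a kicked experiment and uniformly bounded functions $\psi_\theta(y_{1:L})$, and let $Q_\theta=Q(\psi_\theta)$ be computed in that experiment under $\theta$. For every $\eta>0$ there is an input of period $L$ such that $FI_T(\theta)/T\succeq Q_\theta/L-\eta I$ for all large $T$, uniformly in $\theta\in\Theta$ and $x_0$.
\end{lemma}

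\begin{proof}
We may center $\psi=\psi_\theta$. All processes are driven by the same $W$, and all limits below are uniform in $\theta$ and $x_0$.

First replace each $F_i$ by maps $\gamma_i^j\in\cG$ that converge to it in measure, and call the resulting process $x^j$. Just before $t_i$, both $x^j$ and $x$ have densities bounded independently of $j$, because they have diffused freely for a fixed positive time. Suppose that $x^j\to x$ in probability at that moment. The density bound shows that the distance from $\gamma_i^j(x^j)$ to $F_i(x^j)$ tends to zero in probability. With Lusin's theorem, it shows the same for the distance from $F_i(x^j)$ to $F_i(x)$. Gronwall's inequality carries the convergence to the next kick. By induction, $x_t^j\to x_t$ in probability at all times.

Next fix $j$. Each $\gamma_i^j$ is a finite composition of flows of the fields $\pm g_1,\ldots,\pm g_m$. Run these flows at speed $A$, starting at $t_i$. This takes time $O(1/A)$, and the time integral of the Lipschitz constant of the control drift does not depend on $A$. By Gronwall's inequality, the effect of $f$ and $W$ during this time vanishes as $A\to\infty$.

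We thus have inputs under which the states at the observation times converge in probability, and $S$ converges in $L^2$, to their values in the kicked experiment. The conditional means of $\psi$ and $\psi\psi^\top$ given the states are uniformly Lipschitz. Hence for any $\varepsilon>0$ there is an input under which, from every initial state $x$, the mean $\bar\psi(x)=\E_x\psi$ satisfies $|\bar\psi(x)|\le\varepsilon$, and $Q(\psi)\succeq Q_\theta-\varepsilon I$.

Repeat this input for $N$ periods, and let $\psi_k$ be the value of $\psi$ in the period that starts at time $kL$. Write
\[
\sum_k(\psi_k-\E\psi_k)=\Psi+\Psi',\qquad
\Psi=\sum_k\{\psi_k-\bar\psi(x_{kL})\},\qquad
\Psi'=\sum_k\{\bar\psi(x_{kL})-\E\bar\psi(x_{kL})\}.
\]
Orthogonality of martingale increments gives $Q(\Psi)\succeq N(Q_\theta-\varepsilon I)$. The first half unit of each period is uncontrolled, so the chain $(x_{kL})$ satisfies Doeblin's condition with a constant that does not depend on the input. Therefore $\E|\Psi'|^2\le C\varepsilon^2N$. By \eqref{eq:var} and the Cauchy--Schwarz inequality,
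\[
FI_{NL}\succeq Q(\Psi+\Psi')\succeq N(Q_\theta-C'\varepsilon I),
\]
where $C'$ does not depend on $\varepsilon\le1$. Since $FI_T$ is nondecreasing in $T$, the lemma follows.
\end{proof}

\subsection{Recording $n-1$ components}

A \emph{probe} is a pair $(z,\Pi)$, where the site $z$ is in $M$ and $\Pi$ is an $(n-1)\times n$ matrix with orthonormal rows. Its projection is $P=\Pi^\top\Pi$.

\begin{lemma}\label{lem:record}
Let $n\ge2$ and let $\Theta$ be compact. Assign a probe $(z_\mu,\Pi_\mu)$ to each label $\mu$ in a finite set, in such a way that different probes have different sites. Given $\tau,\varepsilon>0$, there are starting points $x^\mu$, finitely many kicks in $(0,\tau)$, and a Borel function on $M$ with finitely many values, called the reading, with the following property. For every $\mu$ and every $\theta\in\Theta$, with probability at least $1-\varepsilon$, the process started at $x^\mu$ stays within $\varepsilon$ of $z_\mu$, and the reading of $x_\tau$ is a pair $(\mu,\zeta)$ with
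\[
\big|\zeta-\Pi_\mu\{\tau f(z_\mu,\theta)+W_\tau\}\big|\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $r>0$ be small. Choose $K$ so that $\tau\max|f|+\max_{t\le\tau}|W_t|\le(K-1)r$ with probability at least $1-\varepsilon/2$. Let $\nu_\mu$ be a unit vector in the kernel of $\Pi_\mu$, depending only on the probe. For all $\mu$ and all $k\in\{-K,\ldots,K\}^{n-1}$, choose distinct heights $b_{\mu,k}\in(0,r)$ and form the sheets
\[
L_{\mu,k}=\{z_\mu+b_{\mu,k}\nu_\mu+\Pi_\mu^\top\xi:\ |\xi|_\infty\le r/2\}.
\]
They are disjoint compact sets, so their $\rho$-neighborhoods are disjoint for some $\rho\in(0,r)$.

To a point $x$ in the neighborhood of $L_{\mu,k}$ assign the reading $(\mu,rk)$ and the vector $v(x)=rk+\Pi_\mu(x-z_\mu)$. To define the kick, write $v(x)=rk'+\xi$ with $k'$ an integer vector and $\xi\in[-r/2,r/2)^{n-1}$, and send $x$ to the point of $L_{\mu,k'}$ with coordinate $\xi$. Where these rules do not apply, use fixed default values. The kick preserves both $\mu$ and $v$.

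Start at the center of $L_{\mu,0}$. Apply the kick so often that, with probability at least $1-\varepsilon/2$, the state never moves as far as $\rho$ between kicks. On the intersection of the two events, the state stays in the neighborhoods of the sheets with label $\mu$, and
\[
v(x_t)=\Pi_\mu\Big\{\int_0^tf(x_{t'},\theta)\,dt'+W_t\Big\}.
\]
The state is then within $O(r)$ of $z_\mu$ throughout, and the error of the reading is $O(r+r\tau)$.
\end{proof}

Call the time interval in Lemma~\ref{lem:record} a \emph{slot}. One further kick can send the state, according to its reading, to a starting point for a new slot whose labels are the readings of the old one. Slots can therefore be chained, and the probe used in each may be any function of all earlier readings. The sequence of kicks is still fixed in advance. All of the adaptation takes place in the hidden state.

\subsection{Proof of Theorem~\ref{thm:ach}}

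By compactness, and by approximating weights with rationals, we can find an integer $N$ and finitely many compact sets $O_c$ whose relative interiors cover $\Theta$, each with a list of $N$ probes such that
\begin{equation}\label{eq:list}
\frac1N\sum_{j=1}^Na(z_j,\theta)^\top P_j\,a(z_j,\theta)\succ J(\theta)-\eta I
\qquad\text{for }\theta\in O_c .
\end{equation}
Choose $\delta>0$ so that every ball of radius $\delta$ in $\Theta$ lies in some $O_c$. By injectivity and compactness there are finitely many \emph{pilot} probes for which the map $\Phi(\theta)=(\Pi_if(z_i,\theta))_i$ has $|\Phi(\theta)-\Phi(\theta')|$ bounded away from zero when $|\theta-\theta'|\ge\delta$. Add two probes at sites $z^\pm$ with $h(z^+)\ne h(z^-)$. All of these conditions survive small changes in the sites, so we may assume that different probes have different sites.

Let $\ell$ be a large integer. From time $1/2$, chain the following slots, each with $\varepsilon=1/\ell$.
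\begin{enumerate}
\item Use each pilot probe for time $\ell$. Let $\tilde\theta\in\Theta$ minimize the distance from $\ell\,\Phi(\cdot)$ to the vector of readings, and choose $c$ so that $O_c$ contains the ball of radius $\delta$ about $\tilde\theta$. Then $\theta\in O_c$ with probability tending to one, uniformly in $\theta$.
\item Use each probe of list $c$ for time $\ell^2$, obtaining readings $\zeta_1,\ldots,\zeta_N$.
\item Round the coordinates of the $\zeta_j$ to the nearest integers in $[-\ell^3,\ell^3]$. Together with $c$ they form a message of $O(\log\ell)$ bits. For each bit, use a slot of length $\ell$ at $z^+$ or $z^-$ according to its value.
\end{enumerate}
The total length, rounded up to an integer, is $L=N\ell^2+O(\ell\log\ell)$. Each bit is decoded from the average of the $\ell$ observations in its slot. With probability $1-O(\ell^{-1}\log\ell)$, every slot behaves as in Lemma~\ref{lem:record} and the message is decoded correctly.

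From the decoded list and the decoded readings $\hat\zeta_j$ form
\[
\psi_\theta=\sum_ja(z_j,\theta)^\top\Pi_j^\top\{\hat\zeta_j-\ell^2\,\Pi_jf(z_j,\theta)\},
\]
and replace it by zero if its norm exceeds $\ell\log\ell$. Let $\Delta_j$ be the increment of $W$ over the $j$th slot of the second stage. Using the list selected in the first stage, put
\[
\tilde\psi=\sum_ja(z_j)^\top P_j\Delta_j,\qquad \tilde S=\sum_ja(z_j)^\top\Delta_j .
\]
Given $c$, these are centered Gaussian vectors with covariance $O(\ell^2)$. Outside an event of probability $O(\ell^{-1}\log\ell)$ we have $\psi_\theta-\tilde\psi=O(1)$, and hence $\E|\psi_\theta-\tilde\psi|^2=o(\ell^2)$. The It\^o isometry gives $\E|S-\tilde S|^2=o(\ell^2)$. By \eqref{eq:list}, uniformly in $\theta$,
\[
Q(\psi_\theta)=\ell^2\,\E\sum_ja(z_j)^\top P_j\,a(z_j)+o(\ell^2)\succeq L\{J(\theta)-2\eta I\}
\]
for large $\ell$. Lemma~\ref{lem:kick} now gives the theorem with $3\eta$ in place of $\eta$. \qed

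\section{Upper Bounds on Fisher Information}\label{app:B}

For an $n\times d$ matrix $B$, let $\sigma(B)$ be the square root of the smallest eigenvalue of $BB^\top$. Put
\[
H(a)=\max_x\{|a(x)|^2-\sigma(a(x))^2\}=\max_{J\in\cJ_{n-1}}\tr J,
\qquad \omega=\frac{n}{2n+2}.
\]
In the next two subsections $n\ge2$, $|a|\le\alpha$, and $C$ denotes constants that depend only on $M$, $d$ and $\alpha$.

We use the following estimate \citep[Lemma 4.1]{Krylov}. Let $X$ be a continuous martingale in $\R^n$ with $d\langle X\rangle_t=A_t\,dt$. Then, for every Borel function $\phi\ge0$,
\begin{equation}\label{eq:krylov}
\E\int_0^\tau(\det A_t)^{1/(n+1)}\phi(t,X_t)\,dt
\le C_n\Big(\E\int_0^\tau\tr A_t\,dt\Big)^{\omega}\|\phi\|_{L^{n+1}([0,\tau]\times\R^n)} .
\end{equation}

\subsection{Information in the final state}

\begin{lemma}\label{lem:final}
Let $dx_t=b(t,x_t)dt+dW_t$ start from a point of $M$, where $b$ is Borel in $t$ and is bounded together with each of its derivatives in $x$. For $S=\int_0^\tau a(x_t)^\top dW_t$ we have
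\[
\E\big|\E[S\mid x_\tau]\big|^2\le H(a)\tau+C\tau^{1-\omega}.
\]
In particular, the bound does not depend on $b$.
\end{lemma}

\begin{proof}
The left side is the supremum of $\tr Q(\psi(x_\tau))$ over smooth functions $\psi:M\to\R^d$ with $\E|\psi(x_\tau)|^2\le2\alpha^2\tau$. Fix such a function. Let $v(t,x)=\E[\psi(x_\tau)\mid x_t=x]$, and let $B(t,x)$ be its $n\times d$ gradient in $x$. Then $dv(t,x_t)=B^\top dW_t$, so that $\E\int|B|^2dt\le2\alpha^2\tau$ and
\[
\tr Q(\psi(x_\tau))\le\E\int_0^\tau\big(|a|^2-|a-B|^2\big)dt .
\]
If $|B|\ge2\alpha$, then $|a-B|\ge\sigma(a)$. In all cases $|a-B|\ge(\sigma(a)-\sigma(B))_+$. Hence
\begin{equation}\label{eq:pointwise}
|a|^2-|a-B|^2\le H(a)+2\alpha\,\sigma(B)\,1\{|B|<2\alpha\}.
\end{equation}
If $d<n$, then $\sigma(B)=0$ and we are done. Otherwise the Cauchy--Binet formula gives $\sigma(B)\le\sum D^{1/n}$, where $D$ runs over the absolute values of the $n\times n$ minors of $B$.

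Fix one minor $D(t,x)$, and let $\bar v(t,\cdot):M\to\R^n$ consist of the corresponding $n$ coordinates of $v$. Define $\phi\ge0$ by
\[
\phi(t,z)^{n+1}=\sum_{x:\ \bar v(t,x)=z}D(t,x)^{1/n-1}\,1\{D(t,x)>0,\ |B(t,x)|<2\alpha\}.
\]
The Jacobian of $\bar v(t,\cdot)$ is $D$, and $D^{1/n}\le|B|$. By the area formula,
\[
\int_{\R^n}\phi(t,z)^{n+1}dz=\int_MD^{1/n}\,1\{|B|<2\alpha\}\,dx\le2\alpha\vol(M).
\]
The martingale $X_t=\bar v(t,x_t)$ has $\det A_t=D^2$. Keeping only the term $x=x_t$ in the definition of $\phi$ gives
\[
(\det A_t)^{1/(n+1)}\phi(t,X_t)\ge D^{1/n}\,1\{|B|<2\alpha\}.
\]
So \eqref{eq:krylov} yields
\[
\E\int_0^\tau D^{1/n}\,1\{|B|<2\alpha\}\,dt\le C\tau^{\omega+1/(n+1)}=C\tau^{1-\omega}.
\]
Summing over the minors and using \eqref{eq:pointwise} proves the lemma.
\end{proof}

\subsection{Observations and feedback}

Write $q(y\mid x)$ for the observation density and $\|\cdot\|$ for the $L^2$ norm of a random vector.

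\begin{lemma}\label{lem:window}
For every policy, every initial state and every integer $\tau\ge1$,
\[
\big\|\E[S_\tau\mid y_{1:\tau},x_\tau]\big\|\le\{H(a)\tau+C\tau^{1-\omega}\}^{1/2}+\alpha\tau\sqrt\kappa .
\]
\end{lemma}

\begin{proof}
Fix $y=y_{1:\tau}$, and let $p(y)$ be its marginal density. The policy then prescribes a deterministic control. Let $\mathbb P^y$ be the law of the path under that control. The conditional law of the path given $y$ has density $\prod_kq(y_k\mid x_k)/p(y)$ with respect to $\mathbb P^y$. Put
\[
\beta(t,x)=\E^y\Big[\prod_{k>t}q(y_k\mid x_k)\ \Big|\ x_t=x\Big].
\]
This function is bounded away from zero and smooth in $x$, and the density process is the stochastic exponential of $\int\nabla\log\beta\cdot dW$. By Girsanov's theorem, given $y$, the process $\tilde W_t=W_t-\int_0^t\nabla\log\beta\,dt'$ is a Wiener process. The state is a diffusion driven by $\tilde W$, with $\nabla\log\beta$ added to its drift. Lemma~\ref{lem:final} therefore applies, for each $y$, to $\tilde S=\int a^\top d\tilde W$.

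It remains to bound $S-\tilde S=\int a^\top\nabla\log\beta\,dt$. For any fixed $x^\circ\in M$, Girsanov's formula and Gibbs' inequality give
\[
\frac12\,\E\int_0^\tau|\nabla\log\beta|^2dt
=\E\log\frac{\prod_kq(y_k\mid x_k)}{p(y)}
\le\E\sum_k\log\frac{q(y_k\mid x_k)}{q(y_k\mid x^\circ)}\le\frac{\kappa\tau}2 .
\]
By the Cauchy--Schwarz inequality, $\|S-\tilde S\|^2\le\alpha^2\kappa\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Since $FI_T/T\preceq\alpha^2I$, we may assume that $\kappa\le1$. Let $\tau=\min\{T,\lceil\kappa^{-1/(1+2\omega)}\rceil\}$, so that $\kappa\tau\le2$. Split $[0,T]$ at integer times $t_j$ into at most $2T/\tau$ intervals of length at most $\tau$.

By the Markov property, the conditional mean $Z_j$ of $Z$ given everything up to time $t_j$ is a function of $(y_{1:t_j},x_{t_j})$. Given the past at $t_{j-1}$, the increment $Z_j-Z_{j-1}$ thus depends only on the observations in the interval and on the state at its end. Applying Lemma~\ref{lem:window} conditionally gives
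\[
\|Z\|^2=\sum_j\E\big[(Z_j-Z_{j-1})\cdot(S_{t_j}-S_{t_{j-1}})\big]
\le\sum_j\|Z_j-Z_{j-1}\|\,G_j^{1/2}\le\|Z\|\Big(\sum_jG_j\Big)^{1/2},
\]
where $G_j=H(a)(t_j-t_{j-1})+C\tau(\tau^{-\omega}+\sqrt{\kappa\tau})$. Since $\omega/(1+2\omega)=n/(4n+2)$, it follows that
\[
\tr FI_T/T\le H(a)+\varepsilon,\qquad \varepsilon=C\big(\kappa^{n/(4n+2)}+T^{-\omega}\big).
\]

Now let $\Lambda\succeq0$ have trace one. The same argument, with $a\Lambda^{1/2}$ in place of $a$, gives
\[
\tr(\Lambda\,FI_T)/T\le\max_{J\in\cJ_{n-1}}\tr(\Lambda J)+\varepsilon .
\]
By the minimax theorem, a single $J\in\cJ_{n-1}$ works for all such $\Lambda$. That is, $FI_T/T\preceq J+\varepsilon I$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:add}}\label{app:add}

On a unit interval, the process $x_t-\int\sum_iu_ig_i\,dt$ is a diffusion whose drift, and the derivative of that drift in $\theta$, are bounded independently of $u$. Its transition density is the heat kernel times a Brownian bridge average of the Girsanov factor. It follows that the density of $x_k$ given $x_{k-1}$ lies in a fixed interval $[c,1/c]$, and that its score $\xi_k$ is bounded, uniformly over controls.

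We now use the standard forgetting argument \citep{CMR}. Let $\pi_k$ be the density of $x_k$ given $y_{1:k-1}$. By Fisher's identity,
\[
\partial_\theta\log\pi_k(x)=\sum_{j\le k}\big\{\E[\xi_j\mid y_{1:k-1},x_k=x]-\E[\xi_j\mid y_{1:k-1}]\big\}.
\]
Given the observations, each backward transition kernel has Dobrushin coefficient at most $1-c^2$. The sum is therefore bounded by a constant $C$. With $\bar q(y)=\int q(y\mid x)\pi_k(x)dx$, the conditional score of $y_k$ is
\[
\int\partial_\theta\pi_k(x)\Big\{\frac{q(y_k\mid x)}{\bar q(y_k)}-1\Big\}dx .
\]
The chi-square divergence between $q(\cdot\mid x)$ and $q(\cdot\mid x')$ is at most $e^\kappa-1$. By convexity, for every mixture $\bar q$,
\begin{equation}\label{eq:chi}
\int\Big\{\frac{q(y\mid x)}{\bar q(y)}-1\Big\}^2\bar q(y)\,dy\le\chi:=e^\kappa-1 .
\end{equation}
Each observation thus contributes at most $C^2\chi$ to $\tr FI_T$. \qed

\section{Proofs for One State Variable}\label{app:C}

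\subsection{Proof of Theorem~\ref{thm:one}(a)}

Let $\psi$ be a bounded function of $y_{1:T}$ with variance $V$. Given the observations up to time $t$, let $p_t$ be the density of $x_t$, and let $v(t,x)$ be the mean of $\psi$ when $x_t=x$. The martingale $v(t,x_t)$ has continuous part $\int v_x\,dW$ and jumps $e_k$ at the observation times. Hence
\[
\E[\psi S]=\E\int_0^T\!\!\int_M a\,v_x\,p_t\,dx\,dt,\qquad
V=\E\int_0^T\!\!\int_M v_x^2\,p_t\,dx\,dt+\sum_k\E e_k^2 .
\]
We shall prove, with $\chi$ as in \eqref{eq:chi}, that
\begin{equation}\label{eq:collision}
K:=\E\int_0^T\!\!\int_M|v_x|\,p_t^2\,dx\,dt\le\{V(2+4\chi T)\}^{1/2}.
\end{equation}
Since $|av_x|p_t=(|v_x|p_t^2)^{1/3}(v_x^2p_t)^{1/3}(|a|^3)^{1/3}$, H\"older's inequality then gives
\[
|\E[\psi S]|\le\Big(KVT\int_M|a|^3\Big)^{1/3}\le V^{1/2}(2+4\chi T)^{1/6}\Big(T\int_M|a|^3\Big)^{1/3}.
\]
This proves (a), because $FI_T$ is the supremum of $(\E[\psi S])^2/V$.

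To prove \eqref{eq:collision}, take $R>0$ and put $\varphi(z)=R(1-e^{-|z|/R})$. Then $0\le\varphi\le R$, $|\varphi'|\le1$, and $\varphi''\ge2\delta_0-1/R$ as distributions. We follow the quantity
\[
\Gamma_t=\iint\varphi\{v(t,x)-v(t,x')\}\,p_t(x)p_t(x')\,dx\,dx'\ \in[0,R],\qquad\Gamma_0=0 .
\]

\emph{Between observations.}
Condition on the past observations and run two independent copies $x_t,x_t'$ of the state, each started from the filter distribution. The difference $D_t=v(t,x_t)-v(t,x_t')$ is a continuous martingale. By symmetry and Fatou's lemma, its expected local time at zero over the interval is
\[
\lim_{\varepsilon\to0}\frac1{2\varepsilon}\,\E\int1\{|D_t|<\varepsilon\}\{v_x(t,x_t)^2+v_x(t,x'_t)^2\}\,dt
\ge2\iint|v_x|\,p_t^2\,dx\,dt .
\]
Here we have used that, when $v_x(t,x)\ne0$, the points $x'$ near $x$ with $|v(t,x')-v(t,x)|<\varepsilon$ have probability asymptotic to $2\varepsilon p_t(x)/|v_x(t,x)|$. By the It\^o--Tanaka formula, the increase in $\Gamma$ over the interval is at least
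\[
2\iint|v_x|\,p_t^2\,dx\,dt-\frac1R\iint v_x^2\,p_t\,dx\,dt .
\]

\emph{At an observation.}
Let $p$ be the density of the state just before the observation $y$, let $\bar q$ be the predictive density of $y$, and put $w(x)=q(y\mid x)/\bar q(y)$. Write $\langle\cdot\rangle$ for the average over $y\sim\bar q$ and $x,x'\sim p$, all independent. Let $D$ be the difference of the values of $v$ at $x$ and $x'$ before the observation, and let $e(x)$ be the jump of $v$ at $x$. The mean square jump is $\mathcal E=\langle e(x)^2w(x)\rangle$. We have $\int w(x)p(x)dx=1$ for each $y$, and $\int e(x)w(x)\bar q\,dy=0$ for each $x$.

The function $\varphi(z)+z^2/(2R)$ is convex. With $\varphi'(0)=0$, the conditional mean of the new value of $\Gamma$ is therefore at least
\[
\Big\langle\Big[\varphi(D)+\varphi'(D)\{e(x)-e(x')\}-\frac{\{e(x)-e(x')\}^2}{2R}\Big]w(x)w(x')\Big\rangle .
\]
By \eqref{eq:chi}, $\int w(x)w(x')\bar q\,dy\ge1-\chi$, so the first term is at least the old value of $\Gamma$ minus $\chi R$. In the part of the second term that contains $e(x)$, we may replace $w(x')$ by $w(x')-1$. The Cauchy--Schwarz inequality with weight $w(x)$ then bounds that part by $\sqrt{\chi\mathcal E}$. The other part is symmetric, so the second term is at least $-2\sqrt{\chi\mathcal E}\ge-\chi R-\mathcal E/R$. The third term is at least $-\mathcal E/R$. In all, the mean loss at an observation is at most $2\chi R+2\mathcal E/R$.

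Summing over $[0,T]$ gives $2K\le R(1+2\chi T)+2V/R$. Minimizing over $R$ proves \eqref{eq:collision}. \qed

\subsection{Proof of Theorem~\ref{thm:one}(b)}

Choose $z$ with $a(z)\ne0$. By symmetry we may take $a(z)>0$. Choose $z^\pm$ to maximize $|h(z^+)-h(z^-)|$. Cut the circle away from these three points, and label them so that $z^-<z^+$. Let $\Omega$ be a closed interval centered at $z$ that avoids the cut.

\emph{A single trial.}
A trial starts the state at $z$ and runs for time $t_0$, with a projection onto $\Omega$ every $\delta$ units of time. Its outcome is $\zeta=1\{x_{t_0}>z\}$, and its score is $\xi=\int_0^{t_0}a(x_t)dW_t$. As $t_0\to0$, uniformly in $\delta$, the outcome equals $1\{W_{t_0}>0\}$ with probability tending to one, and $\{\xi-a(z)W_{t_0}\}/\sqrt{t_0}\to0$ in $L^2$. We can therefore fix $t_0$ and $c_1>0$ so that, for all $\delta$,
\[
p:=\E\zeta\in[1/4,3/4],\qquad \E[\xi\mid\zeta]=\lambda(\zeta-p)\quad\text{with }\lambda\ge c_1 .
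\]

\emph{A counter.}
Take $N$ independent trials $(\zeta_j,\xi_j)$. Let $\mathcal C_j$ be the set of integers within $b\sqrt N$ of $jp$, where $b\ge1$ is a constant. Put $k_0=0$, and let $k_j$ be the point of $\mathcal C_j$ nearest to $k_{j-1}+\zeta_j$. Let $\varsigma=1$ if $k_N>Np$ and $\varsigma=-1$ otherwise. By Kolmogorov's inequality, $k_N=\sum_j\zeta_j$ except with probability at most $1/(4b^2)$. Hence
\begin{equation}\label{eq:count}
\E\Big[\varsigma\sum_j\xi_j\Big]\ge\lambda\,\E\Big|\sum_j(\zeta_j-p)\Big|-\frac1b\Big\|\sum_j\xi_j\Big\|\ge c_2\sqrt N
\end{equation}
once $b$ is large. The constants $b$ and $c_2>0$ do not depend on $N$ or $\delta$.

\emph{Running the counter with nondecreasing kicks.}
Round $j$ consists of one interval of length $t_0$ for each $k\in\mathcal C_{j-1}$, taken in increasing order. At the start of the interval for $k$, the possible configurations of the counter are placed as follows.
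\begin{itemize}
\item Values that have already been updated in this round are at most $k$. They are stored, in increasing order, at fixed points to the left of $\Omega$.
\item The value $k$, not yet updated, is placed at $z$.
\item Values greater than $k$, not yet updated, are stored in increasing order at fixed points to the right of $\Omega$.
\end{itemize}
Every $\delta$ units of time, a kick moves the state to the nearest point of the union of $\Omega$ and the storage points. At the end of the interval, the left and right halves of $\Omega$ are assigned the updated values $k$ and $k+1$, and all configurations are moved to their places for the next interval. These maps preserve order, and so does the projection onto $\mathcal C_j$ at the end of the round. The storage points can be chosen with a spacing that does not depend on $\delta$.

After round $N$, send the state to $z^+$ or $z^-$ according to $\varsigma$. Hold it there by nearest point kicks for $\lceil1/\kappa\rceil$ observations. Let $\hat\varsigma=\pm1$ indicate which of $h(z^\pm)$ is closer to their average.

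\emph{The information obtained.}
Compare this kicked experiment with the ideal counter whose $j$th trial uses the increments of $W$ in the interval for $k_{j-1}$ of round $j$. Those trials are independent and identically distributed. As $\delta\to0$, the experiment follows the ideal counter with probability tending to one. The integrand in the martingale representation of the ideal $\varsigma$ vanishes outside the intervals used by the trials, so the part of $S$ that accrues at other times is uncorrelated with $\varsigma$. For a state exactly at $z^\pm$, the test has the same error probability for both signs. It is at most $\mathbb P\{\mathcal N(0,1)>1/2\}<1/3$. By \eqref{eq:count}, for small $\delta$,
\[
\rho:=\E[\hat\varsigma S]\ge c_2\sqrt N/4 .
\]
The function $\psi=\rho\hat\varsigma$ has $Q(\psi)=\rho^2\ge c_2^2N/16$. The experiment has length $L\le C(N^{3/2}+1/\kappa)$. With $N=\lceil\kappa^{-2/3}\rceil$ we obtain $Q(\psi)/L\ge c_3\kappa^{1/3}$, and Lemma~\ref{lem:kick} with $\Theta=\{\theta\}$ completes the proof. \qed

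\end{document}
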